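# A SHORT PROOF OF STEIN'S THEOREM ON NEWTON'S METHOD IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** Suppose that $T$ maps a ball of a complex Banach space $Y$ into a complex Banach space $Z$, and write $T'(y)h=\delta T(y;h)$ for its first variation. Newton's method for the equation $T(y)=0$ is the iteration

$$y_{i+1}=N(y_i),\qquad N(y)=y-T'(y)^{-1}T(y). \tag{1.1}$$

Stein [**10**] showed that (1.1) converges quadratically to a locally unique solution if $T$ is G-differentiable, $T'(y_0)$ is bijective, and $\|T\|$ has a sufficiently small bound $M$ on a ball of radius $a$ about $y_0$. With $B$ a bound for $\|T'(y_0)^{-1}\|$, his definition of "sufficiently small" is

$$BM<\frac{r^2}{4(1+r)},\qquad r=\frac a2<1. \tag{1.2}$$

His proof estimates a Taylor remainder, compares the inverses of $T'$ at consecutive iterates, bounds the steps by induction, and treats uniqueness separately.

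We replace these steps by one estimate: *$N$ maps a ball about $y_0$ into a concentric ball of less than half the radius.* Since $N$ is holomorphic, Cauchy's inequality then makes it a contraction of the smaller ball. Existence, uniqueness and convergence follow together.

Condition (1.2) needs a comment. As we show at the end of §2, it can hold only when $Y=\{0\}$, so the theorem as printed also has a two-line proof which says nothing about Newton's method. Our main argument does not rest on this defect. It proves a theorem which contains Stein's, with his threshold and radius, and which allows $M$ to be of any size provided the first Newton step is correspondingly short. An erratum to [**10**] appeared in 1962. We have not been able to consult it, and claim no priority for noticing or repairing the defect. Our references to Stein's theorem are to the text of 1952.

The usual route to such a result is to derive a Lipschitz condition on $T'$ and apply the theorem of Kantorovič [**8**], of which simplified proofs are given in [**3**; **6**]. Bartle [**1**] works with the oscillation of $T'$ instead. These proofs follow the iterates step by step. Closest to our argument is that of Blum, Cucker, Shub and Smale [**2**, Chapter 8], who show that $N$ is a contraction by estimating higher derivatives of $T$. The idea that a holomorphic map contracts merely because its image is small is that of Earle and Hamilton [**5**], although we do not need their theorem. Cortissoz and Montero [**4**] apply it to the iteration with a frozen derivative; see also Harris [**7**] on the solvability of analytic equations in a ball. Applied to $N$ itself, it removes the need for a Lipschitz condition on $T'$, for estimates of higher derivatives, and for a majorizing sequence.

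2. **Convergence theorem.** *Let $Y$ and $Z$ be complex Banach spaces, and let $T$ map an open ball $S$ of $Y$ into $Z$. Assume that*

(i) *$T$ is G-differentiable, that is, $\delta T(y;h)=\lim_{\zeta\to0}\zeta^{-1}[T(y+\zeta h)-T(y)]$ exists, with $\zeta$ complex, for all $y\in S$ and $h\in Y$;*

(ii) *$\|T(y)\|\le M$ on a ball $\|y-y_0\|\le a$ contained in $S$, where $a>0$;*

(iii) *$T'(y_0)$ is a bijection of $Y$ onto $Z$.*

*Let $B\ge\|T'(y_0)^{-1}\|$, put $\eta=\|T'(y_0)^{-1}T(y_0)\|$, and suppose that a number $d$ satisfies*

$$4\eta<d\le a/2,\qquad 60\,BMd\le a^2. \tag{2.1}$$

*Then $T$ has exactly one zero $\bar y$ in the ball $D:\ \|y-y_0\|<d$. The sequence* (1.1) *is well defined and converges to $\bar y$. The points $y_i$ and $\bar y$ are at distance less than $d/2$ from $y_0$, and*

$$\|y_{i+1}-\bar y\|\le\frac4d\,\|y_i-\bar y\|^2,\qquad \|y_{i+2}-y_{i+1}\|\le C\,\|y_{i+1}-y_i\|^2 \tag{2.2}$$

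*for all $i\ge0$, with $C$ independent of $i$.*

Stein's theorem is the case $d=a/4$. Indeed, (1.2) gives $\eta\le BM<r/8=a/16$, and (2.1) follows. The zero then lies within $r/4$ of $y_0$ and is unique in the open ball of radius $r/2$. In particular it is the unique zero in Stein's neighborhood, whose radius is $r/3$.

We call a map *holomorphic* if it is complex Fréchet differentiable, and we use two standard facts about such maps. First, a bounded G-differentiable map on an open ball is holomorphic; this is also Stein's starting point. Second, the derivative of a holomorphic map is a holomorphic map into the space of bounded linear operators. For both, see [**9**, Chapters II and IV]; for the first, see also [**11**]. Thus $T$ and $T'$ are holomorphic for $\|y-y_0\|<a$, and $T'(y_0)^{-1}$ is bounded by Banach's inverse theorem.

The first of our two lemmas records the inequalities of Cauchy and of Schwarz.

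LEMMA 2.1. *Let $G$ be holomorphic on the ball $\|y-z\|<R$, with values in a complex Banach space and $\|G\|\le K$. Then*

(a) *$\|G'(z)\|\le K/R$;*

(b) *if $G(z)=0$, then $\|G(y)\|\le K\|y-z\|/R$ on the ball;*

(c) *if $G(z)=0$ and $G'(z)=0$, then $\|G(y)\|\le K\|y-z\|^2/R^2$ on the ball.*

For a unit vector $h$ and a linear functional $\ell$ of norm at most one, the scalar function $\ell(G(z+\zeta h))$ is holomorphic and bounded by $K$ on $|\zeta|<R$. Apply to it Cauchy's inequality for (a), and Schwarz's lemma for a zero of order at least one or two for (b) and (c). Then take the supremum over $\ell$.

LEMMA 2.2. *Under the hypotheses of the theorem, $N$ is defined and holomorphic on $D$, and there is a constant $c$ with $0<c<d/2$ such that $\|N(y)-y_0\|\le c$ on $D$.*

Replacing $T$ by $T'(y_0)^{-1}T$ changes neither its zeros nor $N$. After a translation we may therefore assume that

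$$y_0=0,\qquad T'(0)=I,\qquad \|T(0)\|=\eta,\qquad \|T(y)\|\le BM\quad\text{for }\|y\|<a.$$

Put $g(y)=y-T(y)$. The map $g'(y)=T'(0)-T'(y)$ vanishes at $0$, and by (a) its norm is at most $BM/a+2BM/a$ for $\|y\|<a/2$. Hence (b) and (2.1) give

$$\|g'(y)\|\le\frac{6BM}{a^2}\,\|y\|\le\frac1{10},\qquad y\in D.$$

On $D$, therefore, the mean value inequality gives $\|g(y)\|\le\eta+d/10$, and the geometric series shows that $T'(y)=I-g'(y)$ has an inverse of norm at most $10/9$. Inversion of operators is holomorphic, so $N$ is holomorphic on $D$ by the chain and product rules. Finally, since $\eta<d/4$,

$$\|N(y)\|=\big\|T'(y)^{-1}\big[g(y)-g'(y)y\big]\big\|\le\frac{10}{9}\Big(\eta+\frac d5\Big)=:c<\frac d2 .$$

This proves the lemma.

We turn to the theorem. Let $E$ be the closed ball $\|y-y_0\|\le c$, so that $N(D)\subset E\subset D$. The open ball of radius $d-c$ about any point of $E$ lies in $D$. Thus (a), applied to $N-y_0$, gives

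$$\|N'(y)\|\le q:=\frac{c}{d-c}<1,\qquad y\in E.$$

Since $E$ is convex, $N$ is a contraction of $E$. By the contraction principle it has exactly one fixed point $\bar y$ in $E$, and the sequence (1.1) stays in $E$ and converges to $\bar y$. The zeros of $T$ in $D$ are precisely the fixed points of $N$, and these all lie in $N(D)\subset E$. So $\bar y$ is the unique zero of $T$ in $D$.

It remains to check the rate. Because $T(\bar y)=0$, the product rule gives $N'(\bar y)=I-T'(\bar y)^{-1}T'(\bar y)=0$. The map $N-\bar y$ is bounded by $d$ on $D$, and $D$ contains the open ball of radius $d/2$ about $\bar y$. By (c),

$$\|N(y)-\bar y\|\le\frac4d\,\|y-\bar y\|^2$$

on that ball. The same inequality holds on the rest of $D$, where its right side is at least $d$. This gives the first part of (2.2). The second follows from it, with $C=8/[d(1-q)^2]$, because

$$(1-q)\|y_i-\bar y\|\le\|y_{i+1}-y_i\|\le2\|y_i-\bar y\|.$$

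The theorem is proved.

We close by comparing conditions (1.2) and (2.1). Under (i)–(iii), Lemma 2.1(a) gives

$$\|h\|\le B\,\|T'(y_0)h\|\le\frac{BM}{a}\,\|h\|,\qquad h\in Y. \tag{2.3}$$

Since (1.2) implies $BM<a$, it forces $Y=\{0\}$ and then $Z=\{0\}$ by (iii), in which case Stein's conclusions are trivial. This is the two-line proof mentioned in §1.

Condition (2.1) has no such defect. If $Y\ne\{0\}$, then $BM\ge a$ by (2.3), so $a^2/(60BM)\le a/2$. A number $d$ satisfying (2.1) therefore exists exactly when

$$240\,BM\eta<a^2. \tag{2.4}$$

This holds whenever $\|T(y_0)\|<a^2/(240B^2M)$. In particular, if $T$ is holomorphic near a zero at which $T'$ is invertible, the theorem applies to every $y_0$ close enough to that zero, since $a$, $B$ and $M$ can be kept fixed as $y_0$ approaches it.

The constant in (2.4) was chosen for ease of proof. Two applications of (a) show that $T'$ has Lipschitz constant $9M/a^2$ for $\|y-y_0\|<a/3$, so the longer route through Kantorovič's theorem gives quadratic convergence with $18$ in place of $240$. No number below $4$ will serve. To see this, take $Y=Z=\mathbb C$, $y_0=0$, $a=B=1$, and $T(y)=(y+2\eta)^2/(4\eta)$ with $\eta>0$. With $M=(1+2\eta)^2/(4\eta)$ we have $BM\eta\to1/4$ as $\eta\to0$, while each Newton step only halves the distance to the zero.
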